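# Subgradient Projection Algorithms for Convex Feasibility on Complete Riemannian Manifolds without a Global Curvature Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a step size rule with which the cyclic subgradient projection algorithm converges for every consistent finite system of convex, possibly nonsmooth, inequalities on every complete Riemannian manifold. The rule needs no estimate of the distance to the feasible set. Its only curvature input is a locally bounded lower estimate on a ball of fixed, arbitrarily small radius around the current iterate. This input can be omitted if the feasible set is bounded, or if the curvature is bounded below by an unknown constant. It cannot be omitted in general: any rule, deterministic or randomized, that sees only function values and subgradients along the search geodesics fails with probability at least 1/3 on some strictly feasible problem on a three-dimensional Hadamard manifold. When the Slater condition is added to the hypotheses of the convergence theorem, suitable parameters give finite termination or linear convergence.

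**Keywords** Convex feasibility problem · Cyclic subgradient projection algorithm · Riemannian manifold · Unbounded curvature

**Mathematics Subject Classification** 90C25 · 65K05 · 53C20

## 1 Introduction

The convex feasibility problem (CFP) asks for a common point of finitely many closed convex sets. In linear spaces it is usually solved by projection methods; see the survey [1]. When the sets are described by convex inequalities $f_i\le0$, the method of Censor and Lent [2] avoids exact projections. It visits the inequalities in turn and, at a violated one, moves against a subgradient $g^k$ by the distance $\alpha_kf_i(x^k)/\|g^k\|$.

Many problems are convex only with respect to a Riemannian metric [3]. Bento and Melo [4] carried the method over to manifolds, proved its convergence under non-negative sectional curvature, and asked how to treat negative curvature. Wang, Li and Yao [5, Theorem 4.1] proved convergence when the curvature is bounded below by some $\kappa<0$ and

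$$0<\inf_k\alpha_k\le\sup_k\alpha_k<\frac{\tanh(2\sqrt{|\kappa|}\,r_0)}{\sqrt{|\kappa|}\,r_0},$$

where $r_0$ is the distance from $x^0$ to the feasible set. Thus $\kappa$ must exist, and both $\kappa$ and $r_0$ must be estimated beforehand. They left the case of curvature unbounded below as an open problem.

Subsequent work on subgradient methods has kept the lower curvature bound. It includes linear and finite convergence for the CFP [6], convex minimization [7], complexity estimates [8], and general diminishing steps on Hadamard manifolds [9]. In [9] the bound is assumed even when the solution set is bounded, and [8] ends by suggesting that unbounded curvature may require another step size strategy. Related results without a curvature bound need other hypotheses: a suitable cluster point of the gradient method [10], smoothness [11], or horospherical or Busemann forms of convexity [12, 13].

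Our purpose is to solve the problem of [5] for general convex functions, and to determine what a step size rule has to know about the curvature. For a consistent CFP on a complete manifold we prove the following.

1. Rule 3.1 below makes the algorithm converge on every such manifold, given locally bounded lower curvature estimates on the balls $\mathbb B(x^k,r)$, for any fixed $r>0$ (Corollary 4.1).
2. The rule converges with no curvature input if the feasible set is bounded, however fast the curvature tends to $-\infty$. The same holds for any feasible set on the manifolds of [5], with $\kappa$ and $r_0$ unknown (Corollary 4.2).
3. No rule that uses only values and subgradients along the search geodesics works on all three-dimensional Hadamard manifolds. This remains true with line searches, randomization and the Slater condition (Theorem 4.2).

Rule 3.1 chooses its own relaxation parameter and changes it only finitely often. In its basic version, the iteration therefore ends up being that of [4, 5] with a constant $\alpha_k$. The main new device is a bounded, increasing sequence of ceilings for the constraint violation. The ceilings confine the iterates to a sublevel set before anything is known about the geometry.

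Several ingredients are borrowed. Reducing a parameter once the accumulated steps exceed a budget goes back to path-based level methods [14]. The control of excursions above a level adapts a classical argument for the subgradient method [15]; compare also [9]. That the basic inequality of [5] can be localized was observed in [10]. Finite termination by slowly vanishing over-relaxation follows [6, 16, 17]. The counterexample uses the warped products of Bishop and O'Neill [18].

Section 2 contains the geometric preliminaries, and Sect. 3 presents the rule and three lemmas. Convergence and the impossibility theorem are proved in Sect. 4. Section 5 treats the Slater case and a variant with restarts.

## 2 Notations and Preliminaries

We refer to [3, 19] for background. Throughout, $M$ is a connected, complete, finite-dimensional Riemannian manifold with distance $d$. The closed balls $\mathbb B(x,r)$ are compact, and any two points are joined by a minimal geodesic. We write $d_A$ for the distance to a set $A$. The phrase "$K\ge-\lambda^2$ on $A$" means that all sectional curvatures at all points of $A$ are at least $-\lambda^2$. On a compact set this holds for some $\lambda$.

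A set is *totally convex* if it contains every geodesic segment whose end points lie in it. A function $\varphi:M\to\mathbb R$ is *convex* if it is convex along every geodesic. Its sublevel sets are then totally convex. Its subdifferential is

$$\partial\varphi(x):=\{g\in T_xM:\ \varphi(\exp_xv)\ge\varphi(x)+\langle g,v\rangle\ \text{ for all }v\in T_xM\}.$$

A convex function is continuous, and its subdifferentials are nonempty and uniformly bounded on bounded sets [3, 5]. Using a minimal geodesic, we get

$$\varphi(x)\le\varphi(y)+\|g\|\,d(x,y)\qquad\text{for all }g\in\partial\varphi(x),\ y\in M.\tag{1}$$

The following estimate replaces Toponogov's theorem. It is a standard consequence of the second variation formula. We include the proof because it matters where the curvature is used.

**Proposition 2.1** *Let $\gamma:[0,t]\to M$ be a unit speed geodesic with $\gamma(0)=x$, and let $y=\exp_xv$ with $\|v\|=d(x,y)$. Let $A$ be a totally convex set containing $x$, $\gamma(t)$ and $y$. If $\lambda>0$ and $K\ge-\lambda^2$ on $A\cap\mathbb B(x,t+1/\lambda)$, then*

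$$d^2(\gamma(t),y)\le d^2(x,y)-2t\langle\gamma'(0),v\rangle+\big[1+2\lambda(d(x,y)+t)\big]t^2.$$

*Proof* Let $\phi(u):=d^2(\gamma(u),y)$, and let $\Lambda_0$ be the number in square brackets. Fix $u_0\in[0,t]$ and put $L:=d(\gamma(u_0),y)$. We construct a smooth function $\psi$ with

$$\psi(u)\ge\phi(u_0+u),\qquad\psi(0)=\phi(u_0),\qquad\psi''(0)\le2\Lambda_0.$$

If $L=0$, take $\psi(u)=u^2$. Otherwise, let $c:[0,L]\to M$ be a minimal unit speed geodesic from $\gamma(u_0)$ to $y$, and let $a:=\min\{L,1/\lambda\}$. Then $c([0,a])\subseteq A\cap\mathbb B(x,t+1/\lambda)$. Let $V$ be the parallel field along $c$ with $V(0)=\gamma'(u_0)$, and set

$$c_u(s):=\exp_{c(s)}\big(u(1-s/a)V(s)\big),\qquad E(u):=\int_0^a\|c_u'(s)\|^2\,ds.$$

The curve $c_u$ followed by $c|_{[a,L]}$ joins $\gamma(u_0+u)$ to $y$. By the Cauchy–Schwarz inequality, $\psi(u):=L(E(u)+L-a)\ge\phi(u_0+u)$, with equality at $u=0$. Since the curves $u\mapsto c_u(s)$ are geodesics, the variation formulas give $E'(0)=-2\langle V(0),c'(0)\rangle$ and

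$$E''(0)=2\int_0^a\Big[\frac1{a^2}-\Big(1-\frac sa\Big)^2\langle R(V,c')c',V\rangle\Big]ds\le\frac2a+\frac{2\lambda^2a}3.$$

As $L/a\le1+\lambda L$ and $\lambda a\le1$, we obtain $\psi''(0)\le2(1+2\lambda L)\le2\Lambda_0$.

Such upper support functions exist at every $u_0$, so the continuous function $\phi(u)-\Lambda_0u^2$ is concave on $[0,t]$. For $u_0=0$, choose $c$ in the direction of $v$. This shows that the right derivative at $0$ is at most $\psi'(0)=-2\langle\gamma'(0),v\rangle$, and the estimate follows. □

## 3 Algorithm and Auxiliary Results

Let $f_1,\dots,f_m:M\to\mathbb R$ be convex, and put

$$f:=\max_{1\le i\le m}f_i,\qquad Q:=\{x\in M:f(x)\le0\}.$$

We always assume that $Q\ne\emptyset$. The following is the algorithm of [4, 5], except that a step of length zero is permitted.

**Algorithm 3.1**

*Step 1.* Choose $x^0\in M$ and let $k:=0$.

*Step 2.* Stop if $f(x^k)\le0$. Otherwise let $i_k:=(k\bmod m)+1$.

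*Step 3.* If $f_{i_k}(x^k)\le0$, let $t_k:=0$ and $x^{k+1}:=x^k$. If not, take any $g^k\in\partial f_{i_k}(x^k)$, choose $t_k\ge0$, and let

$$x^{k+1}:=\gamma_k(t_k),\qquad\text{where }\gamma_k(t):=\exp_{x^k}\big(-t\,g^k/\|g^k\|\big).$$

*Step 4.* Increase $k$ by one and return to Step 2.

Here $g^k\ne0$ by (1), because $Q\neq\emptyset$. We may suppose that $f^0:=f(x^0)>0$.

Our step size rule has two parameters:

- a weight $w:M\to[1,\infty[$ that is bounded on bounded sets;
- a nonincreasing sequence $\eta_k\ge0$ with $\sum_k\eta_k^2\le1$.

The basic version has $\eta_k\equiv0$. Positive values are needed only for finite termination. Define the ceilings $\ell_j$ and the set $\Omega$ by

$$\ell_j:=(2-2^{-j})f^0\quad(j\ge0),\qquad\Omega:=\{x\in M:f(x)\le2f^0\}.$$

When $f_{i_k}(x^k)>0$, put

$$s_k:=\frac{f_{i_k}(x^k)}{\|g^k\|},\qquad\sigma_k:=\max\{s_k,\eta_k\}.$$

**Rule 3.1** Maintain a stage number $j$ and a sum $S$, both initially $0$. When $f_{i_k}(x^k)>0$, find $t_k$ as follows.

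(R1) If $f(x^k)>\max\{f^0,f_{i_k}(x^k)\}$, return $t_k:=0$.

(R2) Otherwise, try $t:=4^{-j}\sigma_k$ and check the two tests

$$\text{(a)}\ \ f(\gamma_k(t))\le\ell_j,\qquad\qquad\text{(b)}\ \ S+w(x^k)\,t^2\le2^{-j}.$$

(R3) If both hold, add $w(x^k)t^2$ to $S$ and return $t_k:=t$. If not, reject the trial, set $j:=j+1$ and $S:=0$, and repeat (R2).

We call iteration $k$ *active* if it reaches (R2).

**Remark 3.1** (i) The rule always returns a step. Indeed, $f(x^k)\le\ell_j<\ell_{j+1}$ for the current $j$, and the trial points tend to $x^k$ as $j$ grows, so (a) eventually holds. So does (b), because $t^2=16^{-j}\sigma_k^2$.

(ii) Since stage $j$ has budget $2^{-j}$, the tests give

$$\{x^k\}\subseteq\Omega,\qquad\sum_kt_k^2\le\sum_kw(x^k)t_k^2\le2.\tag{2}$$

(iii) If $f(x^k)>f^0$, then iteration $k$ is active exactly when $f_{i_k}(x^k)=f(x^k)$. Moreover, any $m$ consecutive iterations include an active one. Otherwise the point would stay fixed while an index attaining $f$ was visited, and that iteration would be active.

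**Lemma 3.1** *Let $f_{i_k}(x^k)>0$, $t\ge0$, $\lambda>0$ and $y\in M$. Let $A$ be a totally convex set containing $x^k$, $\gamma_k(t)$ and $y$. If $K\ge-\lambda^2$ on $A\cap\mathbb B(x^k,t+1/\lambda)$, then*

$$d^2(\gamma_k(t),y)\le d^2(x^k,y)-2t\,\frac{f_{i_k}(x^k)-f_{i_k}(y)}{\|g^k\|}+\big[1+2\lambda(d(x^k,y)+t)\big]t^2.\tag{3}$$

*Proof* Apply Proposition 2.1. The subgradient inequality gives

$$\langle\gamma_k'(0),v\rangle=-\frac{\langle g^k,v\rangle}{\|g^k\|}\ge\frac{f_{i_k}(x^k)-f_{i_k}(y)}{\|g^k\|}.\qquad□$$

The weight is tied to the manifold by the following condition. Its constants are not used by the rule.

**(H)** There exist $C,r>0$ such that, for every $x\in\Omega$,

$$K\ge-C^2w(x)^2\big(1+d(x^0,x)\big)^2\quad\text{on }\Omega\cap\mathbb B(x,r).$$

**Lemma 3.2** *If (H) holds, then any sequence generated by Algorithm 3.1 with Rule 3.1 is bounded.*

*Proof* We may assume that the sequence is infinite. Fix $z\in Q$ and write $d_k:=d(x^k,z)$. After enlarging $C$, we may assume that $C\ge2/r$ and that (H) holds with $d(z,x)$ in place of $d(x^0,x)$.

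By (2), $t_k\le\min\{1,r/2\}$ for all large $k$. For such an active $k$, put $\lambda:=Cw(x^k)(1+d_k)$. Then $t_k+1/\lambda\le r$, so Lemma 3.1 applies with $A=\Omega$, $y=z$ and $t=t_k$. It gives

$$d_{k+1}^2\le d_k^2+\big[1+2Cw(x^k)(1+d_k)^2\big]t_k^2.$$

Hence, for all large $k$,

$$1+d_{k+1}^2\le(1+d_k^2)\big(1+(1+4C)\,w(x^k)t_k^2\big).$$

The product of the last factors converges by (2). □

Given $z\in Q$ and $D\ge1$, we fix the following finite constants:

- $G$ is a bound for the norms of the subgradients of all $f_i$ on $\mathbb B(z,2D)$;
- $\bar w$ is a bound for $w$ on $\mathbb B(z,D)$;
- $\lambda\ge1$ is such that $K\ge-\lambda^2$ on $\mathbb B(z,3D)$, and $\Lambda:=1+6\lambda D$.

Suppose that $x^k\in\mathbb B(z,D)$ and $f_{i_k}(x^k)>0$. Then $\sigma_k\le D$, by (1) and $\eta_k\le1$. Taking $A=M$, we see that (3) holds with this $\lambda$ for all $y\in M$ and $t\in[0,D]$. In particular, for $y\in\mathbb B(z,D)$ and $t\in[0,D]$,

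$$d^2(\gamma_k(t),y)\le d^2(x^k,y)-2t\,\frac{f_{i_k}(x^k)-f_{i_k}(y)}{\|g^k\|}+\Lambda t^2.\tag{4}$$

The next lemma shows that the tests cannot stall the algorithm. In stage $j$, the iterates exceed the previous ceiling by only $O(4^{-j})$, whereas the ceiling has been raised by $2^{-j}f^0$.

**Lemma 3.3** *Let $\{x^k\}\subseteq\mathbb B(z,D)$ be generated by Algorithm 3.1 with Rule 3.1, where $z\in Q$ and $D\ge1$. Put*

$$H:=GD/f^0,\qquad J:=\max\{3\bar wD^2,\ 2\Lambda H^2\}.$$

*Then no trial is rejected in a stage $j$ with $2^j\ge J$. Consequently, at most $\lceil\log_2J\rceil$ trials are rejected, and the final value $\alpha$ of $4^{-j}$ satisfies $\alpha\ge1/(4J^2)$.*

*Proof* By (1), $H\ge1$. Let $2^j\ge J$, and put $a:=4^{-j}$ and $\mu:=a\Lambda H$. Then $j\ge1$ and $a\le a\Lambda\le\mu\le1$.

Suppose that stage $j$ begins during iteration $k_0$ and makes a trial at iteration $k_1\ge k_0$. Write $p_k:=x^k$ for $k_0\le k\le k_1$, and let $p_{k_1+1}$ be the trial point. Let $\tau_k$ be the length of the step from $p_k$ to $p_{k+1}$. Thus $\tau_k=a\sigma_k\le aD$ if $k$ is active, and $\tau_k=0$ otherwise. We show that the trial passes both tests.

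*Test (b).* For active $k\in[k_0,k_1]$, inequality (4) and $\Lambda\le1/a$ give

$$d^2(p_{k+1},z)\le d^2(p_k,z)-2\tau_ks_k+\tau_k^2/a.$$

If $\sigma_k=s_k$, then $\tau_ks_k=\tau_k^2/a$. If $\sigma_k=\eta_k$, then $\tau_k^2/a=a\eta_k^2$. In both cases, and trivially for inactive $k$,

$$d^2(p_{k+1},z)+\tau_k^2/a\le d^2(p_k,z)+2\eta_k^2.\tag{5}$$

Summing gives $\sum_{k=k_0}^{k_1}\tau_k^2\le a(D^2+2)$. Therefore

$$\sum_{k=k_0}^{k_1}w(x^k)\tau_k^2\le3\bar wD^2\,4^{-j}\le2^{-j},$$

which is (b).

*Test (a).* The point $p_{k_0}$ is either $x^0$ or was accepted in an earlier stage, so $f(p_{k_0})\le\ell_{j-1}$. Let $q$ be the largest index in $[k_0,k_1]$ with $f(p_q)\le\ell_{j-1}$. Take a minimal geodesic $c:[0,1]\to M$ from $p_q$ to $z$, and let $y:=c(\mu)$. Then $y\in\mathbb B(z,D)$ and

$$d(p_q,y)\le\mu D,\qquad f(y)\le(1-\mu)\ell_{j-1}\le\ell_{j-1}-\mu f^0.$$

Let $k$ be active with $q<k\le k_1$. Since $f(x^k)>\ell_{j-1}\ge f^0$, Remark 3.1(iii) gives $f_{i_k}(x^k)=f(x^k)$. Hence

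$$\frac{f_{i_k}(x^k)-f_{i_k}(y)}{\|g^k\|}\ge\frac{\mu f^0}G=a\Lambda D\ge\Lambda\tau_k,$$

and (4) yields $d(p_{k+1},y)\le d(p_k,y)$. Inactive iterations do not move the point, so

$$d(p_{k_1+1},y)\le d(p_{q+1},y)\le(a+\mu)D\le2\mu D.$$

As $p_{k_1+1}\in\mathbb B(z,2D)$, inequality (1), applied to each $f_i$, gives

$$f(p_{k_1+1})\le\ell_{j-1}+2\mu GD=\ell_{j-1}+2\Lambda H^2\,4^{-j}f^0\le\ell_{j-1}+2^{-j}f^0=\ell_j.$$

This is (a). The last assertions follow because each rejection increases $j$ by one. □

## 4 Convergence Results

**Theorem 4.1** *Suppose that (H) holds. Then Algorithm 3.1 with Rule 3.1 either stops at a point of $Q$ or generates a sequence converging to a point of $Q$. In the second case,*

$$\sum_kf(x^k)^2<\infty,$$

*and there is a constant $\alpha\in\,]0,1]$ such that $t_k=\alpha\sigma_k$ for all large $k$ with $f_{i_k}(x^k)>0$.*

*Proof* Assume that the algorithm does not stop, so that $f(x^k)>0$ for all $k$. Fix $z\in Q$. By Lemma 3.2, $\{x^k\}\subseteq\mathbb B(z,D)$ for some $D\ge1$. Let $\alpha$ be given by Lemma 3.3. Every active iteration $l$ satisfies $t_l\ge\alpha s_l$, and hence

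$$f_{i_l}(x^l)\le Gt_l/\alpha.\tag{6}$$

We claim that

$$f(x^k)\le\frac G\alpha\sum_{l=k}^{k+2m-1}t_l\qquad\text{for every }k.\tag{7}$$

Choose $i$ with $f_i(x^k)=f(x^k)$, and $l\in[k,k+m-1]$ with $i_l=i$. By (1),

$$f(x^k)\le f_i(x^l)+G(t_k+\dots+t_{l-1}).$$

This proves (7) if $f_i(x^l)\le0$, and also, by (6), if $l$ is active. In the remaining case, (R1) applies at iteration $l$. The point then stays fixed until the first $l'\le l+m-1$ for which $f_{i_{l'}}(x^l)=f(x^l)$. That iteration is active, so $f_i(x^l)\le f(x^l)\le Gt_{l'}/\alpha$. Thus (7) holds in all cases.

By (7), the Cauchy–Schwarz inequality and (2),

$$\sum_kf(x^k)^2\le\frac{4m^2G^2}{\alpha^2}\sum_lt_l^2\le\frac{8m^2G^2}{\alpha^2}.$$

In particular $f(x^k)\to0$. So (R1) applies only finitely often, which gives the assertion about $t_k$.

The bounded sequence $\{x^k\}$ has a cluster point $x^\infty$, and $x^\infty\in Q\cap\mathbb B(z,D)$ by continuity of $f$. Inequality (4) with $y=x^\infty$ gives

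$$d^2(x^n,x^\infty)\le d^2(x^k,x^\infty)+\Lambda\sum_{l\ge k}t_l^2\qquad\text{for all }n\ge k.$$

The right side tends to zero along a subsequence of indices $k$. Hence $x^n\to x^\infty$. □

Condition (H) can be met on any manifold by a choice of weight. This answers the question raised in [5].

**Corollary 4.1** *Let $M$ be any complete manifold and let $r>0$. Choose a weight with $K\ge-w(x)^2$ on $\mathbb B(x,r)$ for every $x$. Such a weight always exists, and the conclusions of Theorem 4.1 then hold for every consistent CFP and every $x^0$.*

*Proof* The least admissible value $w(x)\ge1$ is bounded on bounded sets, by compactness of closed balls. Condition (H) holds with $C=1$. □

With $w\equiv1$, the rule uses no information about the curvature.

**Corollary 4.2** *Let $w\equiv1$. The conclusions of Theorem 4.1 hold in each of the following cases:*

(i) *$Q$ is bounded;*

(ii) *for some $C_0>0$, the sectional curvatures at each $x\in\Omega$ are at least $-C_0(1+d^2(x^0,x))$. This includes all manifolds whose curvature is bounded below.*

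*Proof* In case (ii), (H) holds with $r=1$ and $C^2=2C_0$.

In case (i), take $z\in Q$ and $\rho>0$ such that $d(z,\cdot)<\rho$ on $Q$. By compactness, there is $\varepsilon>0$ with $f\ge\varepsilon$ on the sphere $\{d(z,\cdot)=\rho\}$. Convexity along minimal geodesics from $z$ gives $f(x)\ge\varepsilon\,d(z,x)/\rho$ whenever $d(z,x)\ge\rho$. Thus $\Omega$ is compact, and (ii) holds. □

**Remark 4.1** Let $M$ be a Hadamard manifold, that is, simply connected with non-positive curvature. Suppose that a number $R\ge d_Q(x^0)$ is known, as it must be in order to apply [5]. Appending the convex constraint $d(x^0,\cdot)-R\le0$ makes the feasible set bounded and keeps it nonempty. Corollary 4.2(i) then solves the CFP without any assumption on, or estimate of, a lower curvature bound.

We now show that some curvature input or extra hypothesis is needed, whatever the rule.

**Definition 4.1** Let $m=1$. Fix an orthonormal frame at $x^0$ and transport it in parallel along the successive geodesics $\gamma_k$. An *evaluation* at a point returns the value of $f$ and the coordinates of a subgradient. A *first-order rule* evaluates at $x^k$, which supplies $g^k$. It then evaluates at any number of adaptively chosen points $\gamma_k(t)$ with $t\ge0$, and finally returns $t_k\ge0$. Each decision is a measurable function of a random seed and of all answers received since the start. We allow a search to go on forever.

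This class contains prescribed step sequences, steps of Polyak type, line searches with arbitrary memory, and Rule 3.1 with $w\equiv1$.

**Theorem 4.2** *For every first-order rule and every $p\in\,]0,1/2[$, there exist a three-dimensional Hadamard manifold $M$, a convex function $f:M\to\mathbb R$ with $\inf f<0$, and an initial point and frame with the following property. With probability greater than $p$, one has $f\ge1/2$ at all iterates and at all other evaluated points.*

*Proof* We first run the rule on an infeasible Euclidean problem. We then construct a feasible problem that gives the same answers.

*Step 1. An infeasible problem.* Write the points of $\mathbb R^3$ as $(\xi,y)$ with $y\in\mathbb R^2$. Let $\Gamma:=\{y=0\}$ and $\partial_\vartheta:=y_1\partial_{y_2}-y_2\partial_{y_1}$. The function

$$\Phi_0(\xi,y):=1+e^{-\xi}+|y|+|y|^2$$

is convex, and off $\Gamma$ it is smooth with positive definite Hessian.

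Choose smooth functions $b_1,b_2,\dots$, supported in closed balls $U_1,U_2,\dots$, with these three properties:

- $0<\operatorname{diam}U_n\le\min\{1,\operatorname{dist}(U_n,\Gamma)\}$;
- every neighborhood of a point $q\notin\Gamma$ contains some $U_n$ with $\partial_\vartheta b_n(q)\ne0$;
- $|b_n|\le2^{-n-1}$, $\ \|\nabla b_n\|\le2^{-n-1}\min\{1,e^{-\xi}\}$, and $\Phi_0+2^nb_n$ is convex.

To obtain them, take each ball with rational center and radius that has the first property. Multiply each of $y_1$ and $y_2$ by a cut-off function for this ball that equals $1$ on the concentric ball of half the radius. This gives the second property. Scaling by small positive constants gives the third.

For $\zeta\in[0,1]^{\mathbb N}$, put

$$\Phi_\zeta:=\Phi_0+\sum_n\zeta_nb_n=\sum_n2^{-n}\big(\Phi_0+\zeta_n2^nb_n\big).$$

This function is convex, is at least $1/2$, and is $C^1$ off $\Gamma$. Off $\Gamma$ it satisfies

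$$-\tfrac32e^{-\xi}\le\partial_\xi\Phi_\zeta\le-\tfrac12e^{-\xi},\qquad\Big|\nabla_y\Phi_\zeta-(1+2|y|)\frac y{|y|}\Big|\le\tfrac12.\tag{8}$$

Run the rule on $\Phi_\zeta$ from a fixed point $x^0\notin\Gamma$ with $\xi(x^0)=1$.

*Step 2. The search lines miss $\Gamma$.* If $\partial_\vartheta\Phi_\zeta(x^k)\ne0$, then $y$ and $\nabla_y\Phi_\zeta$ are linearly independent at $x^k$, so the whole line $\gamma_k$ misses $\Gamma$.

Let $q_1=x^0,q_2,\dots$ be the distinct evaluated points, in order. Interrupt the run at the first $q_l$ with $\partial_\vartheta\Phi_\zeta(q_l)=0$, if there is one. By the preceding observation, $q_1,\dots,q_l\notin\Gamma$. An interrupted run therefore belongs to one of the countably many events

$$A_{l,n}:=\{\text{the run is interrupted at }q_l,\quad q_1,\dots,q_{l-1}\notin U_n,\quad\partial_\vartheta b_n(q_l)\ne0\}.$$

Let the $\zeta_n$ be uniformly distributed and independent of each other and of the seed. Fix the seed and all coordinates except $\zeta_n$, and suppose that $A_{l,n}$ occurs for one value of $\zeta_n$. Changing this value does not change the answers at $q_1,\dots,q_{l-1}$, and so it does not change $q_l$. It does change $\partial_\vartheta\Phi_\zeta(q_l)$. Hence $A_{l,n}$ occurs for at most one value of $\zeta_n$, and it has probability zero.

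By Fubini's theorem, we can fix $\zeta$ so that almost no seed gives an interrupted run. Write $\Phi:=\Phi_\zeta$. By (8), $\xi$ increases along every $\gamma_k$. So either $\xi(x^k)$ is bounded, which includes the case of an endless search, or $\xi(x^k)\to\infty$.

*Step 3. The case where $\xi(x^k)$ is bounded with probability at least $1/2$.* Choose $X$ such that $\sup_k\xi(x^k)\le X$ with probability greater than $p$, and consider such a run. Each evaluated point has the form $(\xi,y)=x^k-s\nabla\Phi(x^k)$ with $s\ge0$. By (8), $1\le\xi\le X+3s/2$. If $s\ge1/2$, then, with $y^k$ the $y$-component of $x^k$,

$$|y|\ge s(1+2|y^k|)-|y^k|-s/2\ge s/2.$$

So all evaluated points lie in the open set

$$W:=\{(\xi,y):\ y\ne0,\ \ 0<\xi<X+1+3|y|\}.$$

Let $M:=\mathbb R^3$ and

$$f(x):=\sup_{q\in W}\big[\Phi(q)+\langle\nabla\Phi(q),x-q\rangle\big].$$

Then $f$ is convex, $f\le\Phi$, and $f=\Phi$ on $W$. The runs under consideration are therefore the same for $f$ as for $\Phi$.

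It remains to find a point where $f<0$. Let $T:=10e^{X+10}$. For $x=(T,0)$ and $q=(\xi,y)\in W$, (8) shows that the expression in square brackets is at most

$$\Big(\frac52+|y|+|y|^2\Big)-\frac T2e^{-\xi}+\frac32\xi e^{-\xi}-\Big(\frac{|y|}2+2|y|^2\Big)\le\frac72+\frac{|y|}2-|y|^2-\frac T2e^{-\xi}.$$

If $|y|\ge3$, this is at most $-4$. If $|y|<3$, then $\xi<X+10$, and it is at most $4-5=-1$. Thus $f(T,0)\le-1$, which settles this case.

*Step 4. The case where $\xi(x^k)\to\infty$ with probability greater than $1/2$.* For such a run, consider the shortest initial segment of $\gamma_k$ that contains $x^{k+1}$ and all points evaluated in iteration $k$. Let $E$ be the union of these segments. They are compact and miss $\Gamma$, and only finitely many of them meet $\{\xi\le n+1\}$. Hence

$$\nu_n:=\inf\{|y|:(\xi,y)\in E,\ \xi\le n+1\}>0\qquad(n\ge1).$$

Choose constants $\varepsilon_n>0$ such that the runs with $\xi(x^k)\to\infty$ and $\nu_n\le\varepsilon_n$ have probability at most $2^{-n}(1/2-p)$. Call a run *good* if $\xi(x^k)\to\infty$ and $\nu_n>\varepsilon_n$ for all $n$. Good runs have probability greater than $p$.

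Let $\beta$ be a smooth, convex, nondecreasing function that vanishes on $]-\infty,0]$ and is positive elsewhere. Put

$$h(\xi):=\sum_{n\ge1}c_n\,\beta(n-\xi).$$

Here the $c_n>0$ are so small that $6c_n\beta(n)\le2^{-n}\varepsilon_n$ and that the series converges locally uniformly with all its derivatives. Then $h$ is smooth, positive, convex and nonincreasing.

Let $(\xi,y)\in E$ for a good run. The $n$-th term of $6h(\xi-1)$ vanishes unless $\xi<n+1$. In that case, since $\xi\ge1$, it is at most $2^{-n}\varepsilon_n<2^{-n}|y|$. Therefore

$$|y|>6h(\xi-1)\ge6h(\xi)\qquad\text{on }E.\tag{9}$$

Let $b$ be the sum of those $\zeta_nb_n$ for which $U_n$ misses the set $\{|y|\le3h(\xi)\}$. Then $b$ vanishes on this set, and $\Phi_0+b$ is convex. A discarded ball contains a point $(\xi',y')$ with $|y'|\le3h(\xi')$. By the bound on its diameter, all its points satisfy $|y|\le2|y'|\le6h(\xi-1)$, so it misses $E$ by (9). Good runs are thus the same for $\Phi_0+b$ as for $\Phi$.

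*Step 5. The manifold.* We continue with the case of Step 4. Let $\chi$ be a smooth probability density supported in $[1,2]$, and define

$$\rho(\xi,u):=\int_1^2\max\{u,\ v\,h(\xi)\}\,\chi(v)\,dv,\qquad(\xi,u)\in\mathbb R^2.$$

This function is smooth, since $\rho=h\,\Psi(u/h)$ for a function $\Psi$ with $\Psi''=\chi$. It is positive and convex, and it satisfies $\partial_\xi\rho\le0\le\partial_u\rho$. It equals $u$ when $u\ge2h(\xi)$.

Let $M$ be $\mathbb R^3$ with coordinates $(\xi,u,\vartheta)$ and the metric

$$d\xi^2+du^2+\rho(\xi,u)^2\,d\vartheta^2.$$

This is a warped product of complete manifolds, so it is complete [18, Sect. 7]. Every tangent plane has an orthonormal basis $Y,\ Z+V$, with $Y,Z$ tangent to the $(\xi,u)$-plane and $V$ tangent to the $\vartheta$-line. By the curvature formula in [18, Sect. 7], its sectional curvature is $-\|V\|^2\operatorname{Hess}\rho(Y,Y)/\rho\le0$. Hence $M$ is a Hadamard manifold.

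Along its geodesics,

$$\xi''=\rho\,\partial_\xi\rho\,(\vartheta')^2\le0,\qquad u''=\rho\,\partial_u\rho\,(\vartheta')^2\ge0.$$

So $-\xi$ and $u$ are convex on $M$, and therefore so is

$$\varphi:=1+e^{-\xi}+u+\max\{u,0\}^2.$$

The map $\pi(\xi,u,\vartheta):=(\xi,u\cos\vartheta,u\sin\vartheta)$ is a Riemannian covering of the Euclidean domain $\{|y|>2h(\xi)\}$ by $N:=\{u>2h(\xi)\}$. Moreover, $\varphi=\Phi_0\circ\pi$ on $N$. Define

$$f:=(\Phi_0+b)\circ\pi\ \text{ on }N,\qquad f:=\varphi\ \text{ on }\{u<3h(\xi)\}.$$

These two open sets cover $M$, and the definitions agree on their intersection. Convexity is a local property, so $f$ is convex. Also $f\to-\infty$ as $u\to-\infty$ with $\xi$ fixed.

Start the algorithm at a lift of $x^0$, with the lifted frame. By (9), all segments explored in a good run lift to $N$. By induction on the evaluations, the rule receives the same answers on $M$ as in that run, and it makes the same decisions. All the values it receives are at least $1/2$. □

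**Remark 4.2** In the failing runs, $f$ is differentiable at every evaluated point, so no choice of subgradients can help. The metric is also flat near every explored segment. The theorem therefore remains true if the rule is told the curvature tensor and all its derivatives along these segments. In particular, Corollary 4.1 holds for every $r>0$ but fails for $r=0$.

## 5 Finite and Linear Convergence

We now consider the Slater condition, that is, $f(z)=-\delta<0$ for some $z\in M$. In [5, Theorem 5.1], the steps use negative levels that must be known to be at least $\inf f$. Here neither $z$ nor $\delta$ has to be known.

**Theorem 5.1** *Suppose that (H) and the Slater condition hold, and apply Algorithm 3.1 with Rule 3.1.*

(i) *If $\sum_k\eta_k=\infty$, for example $\eta_k=\frac12(k+1)^{-2/3}$, then the algorithm stops at a point of $Q$ after finitely many iterations.*

(ii) *If $\eta_k\equiv0$ and the algorithm does not stop, then $d(x^k,x^\infty)\le c\,\theta^k$ for some $x^\infty\in Q$, $c>0$ and $\theta\in\,]0,1[$.*

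*Proof* Suppose that the sequence is infinite. Take $D,G,\lambda,\Lambda$ and $\alpha$ as in the proof of Theorem 4.1, with $z$ the Slater point.

(i) By (4),

$$d^2(x^{k+1},z)\le d^2(x^k,z)-2\delta t_k/G+\Lambda t_k^2.$$

Together with (2), this gives $\sum_kt_k\le G(D^2+2\Lambda)/(2\delta)$. On the other hand, each block of $m$ iterations contains an active one, at which $t_k\ge\alpha\eta_k$. Since $\{\eta_k\}$ is nonincreasing,

$$\sum_kt_k\ge\alpha\sum_{n\ge1}\eta_{nm}\ge\frac\alpha m\sum_{k\ge m}\eta_k=\infty.$$

This is a contradiction.

(ii) By Theorem 4.1, $x^k\to x^\infty\in Q$. Let $y^k$ be a nearest point of $Q$ to $x^k$. Then $y^k\to x^\infty$, and $t_k\to0$ by (2). Hence, for all large $k$ and all $l\ge k$,

$$2\lambda\big(d(x^l,y^k)+t_l\big)\le1/2.$$

Since $t_l\le s_l$ at active iterations, (3) yields

$$d^2(x^{l+1},y^k)\le d^2(x^l,y^k)-t_l^2/2\qquad(l\ge k).\tag{10}$$

By convexity, the point at the fraction $f(x^k)/(f(x^k)+\delta)$ of a minimal geodesic from $x^k$ to $z$ lies in $Q$. Thus $d_Q(x^k)\le Df(x^k)/\delta$. Summing (10) over $2m$ iterations and using (7), we get

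$$d_Q^2(x^{k+2m})\le d_Q^2(x^k)-\frac{\alpha^2f(x^k)^2}{4mG^2}\le\Big(1-\frac{\alpha^2\delta^2}{4mG^2D^2}\Big)\,d_Q^2(x^k)$$

for all large $k$. Inequality (10) also gives $d(x^\infty,y^k)\le d_Q(x^k)$, and so $d(x^k,x^\infty)\le2d_Q(x^k)$. The assertion follows. □

In particular, Theorem 5.1 applies in the situations of Corollaries 4.1 and 4.2.

Theorem 4.2 concerns step size rules only. It does not cover methods that measure the distance to $x^0$ and jump back there. Using the expanding truncations of stochastic approximation [20], our estimates give such a method that needs neither (H) nor curvature input.

**Corollary 5.1** *Modify Rule 3.1 as follows. Take $w\equiv1$, omit (R1), and replace test (a) by $d(x^0,\gamma_k(t))\le j$. After each rejection, restart Algorithm 3.1 from $x^0$ with the new value of $j$.*

*Then, for every consistent CFP on every complete manifold, only finitely many restarts occur, and the last run stops at or converges to a point of $Q$. Under the Slater condition, assertions (i) and (ii) of Theorem 5.1 hold for this run.*

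*Proof* Fix $z\in Q$, let $D:=d(x^0,z)+2$, and take the corresponding $\Lambda$. Consider a stage $j$ with $4^{-j}\Lambda\le1$, $2^j\ge D^2$ and $j\ge2D$. Inequality (5) is valid as long as the iterates lie in $\mathbb B(z,D)$. By induction, every trial point $p_{k+1}$ of this stage therefore satisfies

$$d^2(p_{k+1},z)+4^j\sum_{l\le k}\tau_l^2\le d^2(x^0,z)+2\le D^2.$$

So both tests are always passed in this stage, and there is a last run.

The last run is bounded by the new test (a), satisfies $\sum_kt_k^2\le1$, and has $t_k=\alpha\sigma_k$ at every violated constraint, for a constant $\alpha\in\,]0,1]$. Given these facts, the proofs of Theorems 4.1 and 5.1 apply without Lemmas 3.2 and 3.3. □

## 6 Conclusions

With a self-adjusting relaxation parameter, the cyclic subgradient projection algorithm needs neither a global curvature bound nor an estimate of the distance to the feasible set. Curvature estimates on balls of any fixed radius around the iterates always suffice, and none are needed when the feasible set is bounded. Without restarts, values and subgradients along the search geodesics do not suffice in general.

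The constants in our estimates still depend on the curvature of a ball containing the iterates. Some such dependence is to be expected from the lower bounds for convex minimization in [21]. We do not know whether a single first-order rule works on all complete surfaces, or whether the failure probability in Theorem 4.2 can be made close to one.
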